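# Accuracy limits of Boltzmann sampling with deterministic spiking neurons in the high-conductance limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of leaky integrate-and-fire neurons in a diffuse spiking background sample Boltzmann distributions with a residual error. We ask how far training and faster noise can reduce it. We work in the high-conductance limit, with Ornstein–Uhlenbeck noise, one neuron per variable and no self-connections. Let $\delta\le1$ be the ratio of the noise correlation time to the refractory period. With rectangular postsynaptic potentials and optimal symmetric weights, the Kullback–Leibler divergence is $(c_*+o(1))/\ln^2(1/\delta)$ as $\delta\to0$, and $c_*>0$ for almost every target on at least three variables. For a family of strongly coupled five-neuron targets, arbitrary asymmetric weights do not even lower $c_*$. With rectangular potentials, a divergence of at most $D$ on all five-neuron targets requires $1/\delta\ge\exp(\Omega(D^{-1/2}))$. With renewing exponential potentials, equal time constants and any prescribed bound on the weights, some five-neuron target is always missed by any prescribed factor in some state. In contrast, sparse shot noise with rectangular potentials achieves divergence $O(\delta^2\ln^4(1/\delta))$ for every fixed target.

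## Introduction

A circuit that represents its beliefs by samples [1] can refine them by running longer, but only down to the systematic error of the sampler. For neurons that draw their randomness from background input, it matters whether this error can be trained away.

We identify a network state with the set $S\subseteq\{1,\dots,K\}$ of refractory ("active") neurons and use the refractory period as the unit of time. The targets are Boltzmann distributions

$$p_{\rm B}(S)\propto\exp\Big(\sum_{k\in S}b_k+\sum_{\{j,k\}\subseteq S}W_{kj}\Big).\tag{1}$$

Stochastic neurons with exponential firing rates and rectangular postsynaptic potentials (PSPs) sample them exactly [2,3]. Petrovici et al. [4] showed that deterministic leaky integrate-and-fire (LIF) neurons in a high-conductance state do so approximately. In their simulations, the Kullback–Leibler divergence $D_{\rm KL}$ levels off at a positive value.

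Later work attributed such residual errors to the PSP shape [5] or to the activation function [6], and used training to compensate for imperfect noise [7]. Closest to our analysis, Kades and Pawlowski [8] used the resemblance of a far Gaussian tail to an exponential to recover Boltzmann statistics in a limit, and expanded the error for a prescribed parameter translation. Hall [9] showed that Gaussian maxima approach their limit law only at a logarithmic rate, under any normalization.

These results do not bound the error of a trained recurrent network, and we know of no earlier result that does. The difficulty is that errors of individual neurons might cancel. Asymmetric networks can have Gibbs stationary laws [10], and asymmetry changes three-neuron correlations [11], which is where the Gaussian error first appears.

We use the limit analyzed in [4], in which the membrane follows its effective potential instantaneously. Measuring each potential in units of its noise amplitude, an inactive neuron $k$ fires when

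$$\eta_k(t)+\sum_{j\ne k}w_{kj}\,\kappa(t-t_j)\ \ge\ \theta_k .\tag{2}$$

The $\eta_k$ are independent stationary Ornstein–Uhlenbeck (OU) processes with covariance $e^{-|t|/\delta}$, where $0<\delta\le1$. Only the last spike $t_j$ of neuron $j$ counts, as intended by the synaptic depression in [4,5]. The PSP is either *rectangular*, $\kappa=\mathbf 1_{[0,1)}$, or *exponential*, $\kappa(t)=e^{-t}$. When events coincide, refractory periods end first, and neurons then fire one at a time, lowest index first.

We write $p_{\rm N}$ for the law of $S$ in a stationary state, and $D_{\rm KL}$ for $D_{\rm KL}(p_{\rm N}\|p_{\rm B})$. For rectangular PSPs this state exists and is unique, because the network empties whenever all noises stay sufficiently low for one time unit. Let $p^W$ be the target with

$$K=5,\qquad W_{kj}=W,\qquad b_k=-5W .\tag{3}$$

This letter establishes four results.

**(A) Symmetric weights.** For rectangular PSPs and every fixed target,

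$$\inf_{\theta,\ w=w^{\mathsf T}}D_{\rm KL}=\frac{c_*+o(1)}{\ln^2(1/\delta)}\qquad(\delta\to0).\tag{4}$$

If $K\ge3$, then $c_*>0$ for Lebesgue-almost every target. If all couplings equal $W$ and all biases agree, then $c_*=\frac18W^4\big\|\binom{|S|}3\big\|^2$. Here $\|\cdot\|$ is the $L^2(p_{\rm B})$ distance to the polynomials of degree at most two in the binary variables.

**(B) Finite noise bandwidth.** For every $M>1$ there is $c>0$ such that the following holds for all sufficiently large $W$. A network with rectangular PSPs and arbitrary $\theta,w$ can satisfy

$$1/M\le p_{\rm N}(S)/p^W(S)\le M\quad\text{for all }S\tag{5}$$

only if $\delta\le\exp(-cW^2/\ln W)$. No network with exponential PSPs, $\delta=1$ and $|w_{kj}|\le e^W$ satisfies (5).

**(C) Arbitrary weights.** For rectangular PSPs and the target $p^W$, with $W$ fixed and sufficiently large, (4) holds with the same constant when the infimum runs over all real weights. Moreover, there are two fixed five-neuron targets and $c>0$ such that, for every $\delta\le1$, one of them has

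$$\inf_{\theta,w}D_{\rm KL}\ge c/\ln^2(2/\delta).\tag{6}$$

**(D) Sparse background.** For every fixed target, replacing the OU noise by suitable shot noise of the same correlation time gives $D_{\rm KL}=O(\delta^2\ln^4(1/\delta))$ as $\delta\to0$, with rectangular PSPs and symmetric weights.

We begin with a single noise source and reduce fast-noise networks to stochastic ones. We then prove (A)–(D) in order.

## Threshold crossings in a Gaussian environment

For $h>0$ define

$$\lambda(h)=\frac1{\sqrt{2\pi}\,\delta A(h)},\qquad A(h)=\int_0^he^{x^2/2}dx,\qquad f=-\ln\lambda .$$

The function $\lambda$ will be the rate of excursions above $h$. From $A(h)=e^{h^2/2}(h^{-1}+h^{-3}+O(h^{-5}))$ and $f''=f'(h-f')$ we obtain, independently of $\delta$,

$$f'(h)=h+O(h^{-1}),\qquad f''(h)=1+O(h^{-2})\qquad(h\to\infty).\tag{7}$$

An exponential firing rate would have $f''=0$. All our lower bounds come from this difference.

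Let $\psi(h)=\Pr(\max_{[0,1]}\eta\ge h)$. For $\delta=1$, Pickands' theorem [12] states that $\psi(h)\sim he^{-h^2/2}/\sqrt{2\pi}$. By time scaling, a block of length $\delta$ reaches a level $h\ge1$ with probability $q\asymp\delta\lambda(h)$. The Markov property and the spectral gap of the OU process bound the covariance of these events for blocks $i$ and $j$ by $qe^{1-|i-j|}$. The union bound and the second moment inequality therefore give

$$\psi(h)\asymp\min\{1,\lambda(h)\}\qquad\text{uniformly in }h\ge1,\ \delta\le1 .\tag{8}$$

We also use the explicit loss of memory after a stopping time $\sigma$:

$$\eta(\sigma+t)=\tilde\eta(t)+e^{-t/\delta}\big(\eta(\sigma)-\tilde\eta(0)\big),\tag{9}$$

where $\tilde\eta$ is a stationary copy, independent of the history up to $\sigma$.

## Spike generation as a Poisson approximation problem

In a *rate network*, an inactive neuron $k$ fires at rate $\Lambda_k(T)\ge0$ when the state is $T$, and then stays active for one time unit. Let $\Pi(\Lambda)$ be its stationary law. For any positive distribution $p$,

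$$\Lambda_k(T)=p(T\cup\{k\})/p(T)\quad\Longrightarrow\quad\Pi(\Lambda)=p .\tag{10}$$

This is the neural sampling theorem of [2]; see also [3, Theorem 1 and Example 2].

If all rates are at most $\nu$, we can realize the network by sending Poisson pulses of rate $\nu$ to each neuron and accepting them with probabilities $\Lambda_k(T)/\nu$. A pulse-free unit interval empties the network, and the number $N$ of pulses since the last such interval has a geometric tail. Given the pulses, each state probability is a polynomial in $\Lambda$. For any $\gamma>0$, it is bounded by $(1+\gamma)^N$ on a small enough complex neighborhood of the admissible rates. Averaging shows that $\Pi$ is real analytic, including at zero rates.

Now consider (2) with rectangular PSPs. In state $T$, neuron $k$ faces the level $h_k(T)=\theta_k-\sum_{j\in T}w_{kj}$. Fix $K$ and $\nu$, and define $h_\nu$ by $\lambda(h_\nu)=\nu$. We claim that for small $\delta$, uniformly over networks with all $h_k(T)\ge h_\nu$,

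$$\max_S|p_{\rm N}(S)-\Pi(\Lambda)(S)|\le\delta^{1/5},\qquad\Lambda_k(T)=\lambda(h_k(T)).\tag{11}$$

To prove this, cut each noise path on $[-L,1]$, after its first zero, into cycles from $0$ to $1$ and back to $0$. The cycles are independent and identically distributed. The scale function is $A$, so the standard formulas for one-dimensional diffusions give a mean duration $\ell=\sqrt{2\pi}A(1)\delta$. The variance is $O(\delta^2)$. A cycle reaches $h\ge1$ with probability $A(1)/A(h)=\ell\lambda(h)$.

Assign the $i$th cycle to the $i$th time slot of length $\ell$. The cycle maxima above $h_\nu$ can then be coupled, slot by slot, to Poisson pulses whose heights exceed $h$ at rate $\lambda(h)$. This coupling fails with probability $O(\delta^2)$ per slot, hence $O(L\delta)$ in total. We discard three further events.

1. Some cycle has a point farther than $\delta^{1/4}$ from a point of its slot. Kolmogorov's inequality, and Markov's inequality for the initial wait, bound the probability by $O(L\delta^{1/2})$.
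2. The distance between two pulses is within $4\delta^{1/4}$ of $0$ or $1$, or a pulse is that close to time $-1$ or $0$. This has probability $O(L\delta^{1/4})$.
3. No interval of length $2$ in $[-L+1,0]$ is pulse-free. This has probability $O(e^{-cL})$.

Otherwise both networks are empty after the pulse-free interval. By induction over the later pulses, both fire exactly when an inactive neuron receives a height of at least $h_k(T)$. Their states at time $0$ agree, and $L=C\ln(1/\delta)$ gives (11). This use of regeneration for rare events is classical [13].

The hypothesis of (11) holds for any accurate sampler. The state changes at most $2K$ times per unit time. If $h_k(T)<h_\nu$, the same Poisson approximation gives, for fixed $t>0$,

$$p_{\rm N}(T)\le2Kt+\Pr\big(\max_{[0,t]}\eta_k<h_\nu\big)=2Kt+e^{-\nu t}+o(1).$$

Choose $t$ small and then $\nu$ large. We conclude that (11) applies whenever $\delta\to0$ and $p_{\rm N}$ tends to a positive distribution.

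## Sampling via symmetric networks

Define $H$ by $\lambda(H)=1$, and put $\varepsilon=H^{-2}\sim1/(2\ln(1/\delta))$. We rescale the parameters as

$$\tilde b_k=f'(H)(H-\theta_k),\qquad\tilde W_{kj}=f'(H)w_{kj},\qquad v_k(T)=\tilde b_k+\sum_{j\in T}\tilde W_{kj}.$$

By (7), uniformly for bounded $v$,

$$\ln\lambda(h_k(T))=v_k(T)-\tfrac\varepsilon2v_k(T)^2+o(\varepsilon).\tag{12}$$

By monotonicity, bounded rates force $v$ to be bounded above, and then $\lambda(h_k(T))-e^{v_k(T)}\to0$ uniformly. Hence, for arbitrary weights,

$$p_{\rm N}\to p_{\rm B}\quad\Longrightarrow\quad\Pi(e^v)\to p_{\rm B}.\tag{13}$$

If also $(\tilde W,\tilde b)\to(W,b)$, then (11), (12) and the smoothness of $\Pi$ give

$$\ln p_{\rm N}=\ln\Pi(e^v)+\varepsilon\Gamma+o(\varepsilon),\qquad\Gamma=\partial_t\ln\Pi\big(e^{v-tv^2/2}\big)\big|_{t=0},\tag{14}$$

with $\Gamma$ evaluated at the target parameters. Moreover, as $p_{\rm N}\to p_{\rm B}$,

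$$D_{\rm KL}=\big(\tfrac12+o(1)\big)\operatorname{Var}_{p_{\rm B}}\ln(p_{\rm N}/p_{\rm B}).\tag{15}$$

For symmetric weights, (10) shows that $\Pi(e^v)$ is the Boltzmann distribution with parameters $(\tilde W,\tilde b)$. Shifting these by $O(\varepsilon)$ from $(W,b)$ cancels the best quadratic approximation to $\varepsilon\Gamma$. This achieves $D_{\rm KL}=\frac12\varepsilon^2(\|\Gamma\|^2+o(1))$.

Conversely, any sequence of symmetric networks that does at least as well has $p_{\rm N}\to p_{\rm B}$. Boltzmann parameters are continuous functions of the positive distribution, so (13) gives $(\tilde W,\tilde b)\to(W,b)$. Equations (14) and (15) then give the matching lower bound. This proves (4) with $c_*=\|\Gamma\|^2/8$.

For equal couplings and equal biases, the perturbed rates depend only on $|T|$, so (10) applies to them as well:

$$\Gamma(S)=\text{const}-\frac12\sum_{i=0}^{|S|-1}(b+iW)^2=-W^2\binom{|S|}3+\text{a quadratic in }|S|.\tag{16}$$

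This gives the stated constant, which is positive for $K\ge3$ and $W\neq0$. Finally, $\|\Gamma\|^2$ is a ratio of Gram determinants and hence analytic in the target parameters. It does not vanish identically, so its zero set has measure zero. We conclude that (A) holds.

## Sampling at finite noise bandwidth

We now allow any $\delta\le1$ and arbitrary weights. Assume (5) in either setting of (B). Constants $c,C$ depend only on $M$, and limits refer to $W\to\infty$, uniformly in $\delta$.

Put $m=e^{-W}$. States of sizes $0,\dots,5$ have target weights $1,m^5,m^9,m^{12},m^{14},m^{15}$, so each neuron fires at rate $\asymp m^5$. We will show that single spikes fix the thresholds, pairs bound the weights, and triples then come out too rare.

Define $H_0,H_1$ by $\lambda(H_0)=m^5$ and $\lambda(H_1)=m^4$. Put $d=H_0-H_1$, $\iota=1/H_0$ and $R=2W$. Then

$$H_0^2\sim2\ln(1/\delta)+10W,\qquad d\sim\frac{2W}{H_0+H_1},\qquad4d\le H_0/2 .\tag{17}$$

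On $[H_0/3,3H_0]$ we have $H_0/4\le f'\le4H_0$, so a shift by $\iota$ changes $\lambda$ by a bounded factor. Call an interval *quiet* if it contains no spike. After a quiet interval of length $R$, earlier spikes contribute at most $\iota$ in absolute value to any input. For $t\ge R$, the last term in (9) is also at most $\iota$ in absolute value, provided $|\eta(\sigma)|,|\tilde\eta(0)|\le W$.

*Thresholds cannot be low.* The interval $[-R,1]$ is quiet with probability $1-O(Wm^5)$. In that case $\eta_k<\theta_k+\iota$ on $[0,1]$. Thus $\psi(\theta_k+\iota)\le CWm^5$, and (8) gives

$$\theta_k\ge H_0-C\iota\ln W.\tag{18}$$

*Thresholds cannot be high.* Call a spike *aided* if the synaptic input in (2) exceeds $\iota$. Unaided spikes of $k$ have rate at most $\psi(\theta_k-\iota)$. We show that aided spikes have rate $o(m^5)$, which implies

$$\theta_k\le H_0+C\iota .\tag{19}$$

Call a spike *crowded* if another spike lies at distance less than $1-m$. Its active period then spends time at least $m$ in states with $|S|\ge2$. Crowded spikes therefore have rate at most $5p_{\rm N}(|S|\ge2)/m=O(m^8)$.

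Consider an aided spike of $k$ whose predecessor in the network is an uncrowded spike of some $j\ne k$, at time $s$. Then $S(s+\frac12)=\{j\}$, and $k$ fires no earlier than $s+1-m$. We bound the probability of this continuation, given the history up to $s+\frac12$.

For rectangular PSPs, $\eta_k$ must stay below a constant level on $[s+\frac12,s+1-m)$ and reach it in $[s+1-m,s+1]$. We may assume $|\eta_k(s+\frac12)|\le2H_0$, since the exceptions have rate at most $10\psi(2H_0)=o(m^5)$. There are two cases.

- If $\delta\ge W^{-2}$, then $\eta_k(s+1-m)$ has a bounded conditional density. The oscillation of $\eta_k$ in the last window exceeds $m^{1/4}$ with probability $o(1)$. The continuation therefore has probability $o(1)$.
- If $\delta<W^{-2}$, take $N=\lfloor\sqrt W\rfloor$ windows of length $m$, ending at $s+\frac12+\frac i{2N}$ for $i=1,\dots,N$. In total variation, their joint law is within $C(N+H_0)e^{-1/(4N\delta)}=o(1)$ of that of independent stationary pieces. The last window must have the strictly largest maximum, which has probability at most $1/N+o(1)$.

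With rectangular PSPs, the predecessor of an aided spike always belongs to another neuron. This proves (19) for them.

For exponential PSPs and $\delta=1$, the left side of (2) is itself an OU process between spikes. It is below $\theta_k$ at time $s+\frac12$ and must reach $\theta_k$ in $[s+1-m,s+R]$. By (9), this requires $\max_{[0,R]}|\tilde\eta|\ge\theta_k/7$, which has probability at most $e^{-cW}$ by (18).

An aided spike preceded by a spike of the same neuron belongs to a run whose first spike is also aided. Such a run contains at most $R+1$ aided spikes. Their total rate is thus at most $CW(m^8+m^5e^{-cW})=o(m^5)$, and (19) follows again.

*Weights cannot be large.* Suppose that $w_{kj}\ge w_0:=d+16\iota\ln W$. Let $\sigma_i$ be the first time after $0$ at which neuron $i$ would fire if no further spike arrived. Given the history up to $0$, these times are independent.

By Markov's inequality, with probability at least $\frac12$ this history has three properties: $[-R,0]$ is quiet, all $|\eta_i(0)|\le W$, and $\min_i\sigma_i\le3R$ has conditional probability $O(Wm^5)$. Condition on such a history.

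With probability at least $\frac12$, we have $\sigma_j>R$ and $|\eta_j(R)|\le W$. Applying (9) at time $R$, and then (19), gives

$$\Pr(R<\sigma_j\le2R+1)\ge\tfrac12\big[\psi(\theta_j+2\iota)-2e^{-W^2/2}\big]\ge cm^5 .$$

Given $\sigma_j=s$ in this range, $\eta_k$ reaches $\theta_k-w_0+2\iota$ during $[s,s+W^{-2}]$ with probability at least

$$\psi(\theta_k-w_0+3\iota)/\lceil W^2\rceil-2e^{-W^2/2}\ge cW^2m^4 .$$

Requiring also $\sigma_i>3R$ for all $i\ne j$ subtracts only $O(Wm^5)$.

On the resulting event, $j$ fires at $s$. The input to $k$ is then at least $w_0-2\iota$ until $s+W^{-2}$, unless a further spike comes first. Either way a second neuron fires by $s+W^{-2}$, so $|S|\ge2$ for at least half a time unit within $[0,3R]$. Hence $3R\,p_{\rm N}(|S|\ge2)\ge cW^2m^9$, contradicting (5). Therefore

$$w_{kj}\le d+16\iota\ln W .\tag{20}$$

*Triples are too rare.* Suppose at most $n$ other neurons have fired since a quiet interval of length $R$. By (18) and (20), a neuron can then fire only if its noise reaches $g_n=H_0-nd-C\iota\ln W$. The level $g_4$ is necessary at all times. Since $f(H_0)=5W$, $f(H_0-d)=4W$ and $f''\ge\frac12$,

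$$\lambda(g_n)\le W^Cm^{5-n}\exp\Big[-\tbinom n2\tfrac{d^2}2\Big],\qquad0\le n\le4 .\tag{21}$$

If $[-40R,0]$ contains no quiet interval of length $R$, then some noise reaches $g_4$ in each of twenty intervals of length $R$, separated by gaps of length $R$. Successive use of (9) bounds the probability by $(W^Cm)^{20}+O(e^{-W^2/2})\le m^{19}$.

Otherwise, $|S(0)|\ge3$ requires the first three distinct neurons that fire after the quiet interval to reach $g_0$, $g_1$ and $g_2$ within $[-40R,0]$. Their noises are independent, so

$$cm^{12}\le p_{\rm N}(|S|\ge3)\le W^Cm^{12}e^{-d^2/2}+m^{19}.$$

Thus $d^2\le C\ln W$. By (17), $\ln(1/\delta)\ge cW^2/\ln W$, which in particular excludes $\delta=1$. We conclude that (B) holds.

## Sampling via networks with arbitrary weights

We return to rectangular PSPs and fix a large $W$. Let $\delta\to0$ along networks with $D_{\rm KL}=O(\varepsilon^2)$ for the target $p^W$. By (A), only these networks matter for the infimum. We will show that asymmetry adds a three-neuron interaction of the same sign as (16), so the two cannot cancel.

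Write

$$e^{v_k(T)}=m^{5-|T|}r_k(T),\qquad r_k(T)=e^{y_k}\prod_{j\in T}e^{y_{kj}}(1+a_{kj}),$$

with $y_{kj}=y_{jk}$ and $a_{kj}=-a_{jk}\in(-1,1)$. Every choice of parameters has this form. Put

$$y(S)=\sum_{k\in S}y_k+\sum_{\{j,k\}\subseteq S}y_{kj},\qquad|a|^2=\sum_{k\ne j}a_{kj}^2,\qquad\rho_k=\sum_{j\neq k}a_{kj}.$$

With $\Pi=\Pi(e^v)$, define

$$X_S=\ln\frac{\Pi(S)\,p^W(\emptyset)}{\Pi(\emptyset)\,p^W(S)},\qquad\xi=\max_S|X_S| .$$

By (13), $\xi\to0$, so we may assume $\xi\le m^2$. The bound (21), with $M=2$, gives $r_k(T)\le W^C$ for small $\delta$. The constants in (22)–(25) below are absolute.

*Expansion over spike histories.* Decompose the past at the last exit from the empty state. For $S\neq\emptyset$, the ratio $\Pi(S)/\Pi(\emptyset)$ is then a sum over spike sequences $t_1<\dots<t_N\le0$ that keep the state nonempty and end in $S$. Each sequence contributes the product of its firing rates times $\exp(-\int_{t_1}^0\text{total rate})$, integrated over the spike times. All gaps are shorter than $1$, so the series converges geometrically.

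Let $n=|S|$. Every history contains a spike fired from a state of each size $0,\dots,n-1$, and these spikes supply the target's power of $m$. Each further spike supplies at least one more factor $m$. If there are further spikes, one of them is fired from a state of size at most $n$.

After division by the target weight, and without the exponential, the histories with $N=n$ contribute $e^{y(S)}F_S(a)$, where

$$F_S(a)=\mathbb E\prod_{\{j,k\}\subseteq S}\big(1+a_{kj}\operatorname{sgn}(t_k-t_j)\big).$$

Here the spike times $t_k$ of the neurons in $S$ are independent and uniform on $(-1,0)$. Since $F_S=1$ for $n\le2$, we first obtain $y=O(W^Cm)$. Hence $r$ is bounded by an absolute constant.

For $n\le3$, all corrections are $O(m^2)$. For $n=4$, with missing neuron $l$, exactly two have order $m$:

- The exponential removes histories in which $l$ fires after the last spike.
- Histories are added in which $l$ fires first and becomes inactive between the last spike and time $0$.

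In both cases the available time is the gap between the last spike and $0$. It has mean $\frac15$ and is independent of the firing order. Thus

$$e^{X_S-y(S)}=F_S+mG_S+E_S,\tag{22}$$

where $G_S=0$ unless $n=4$, and for $n=4$

$$G_S=\tfrac15F_S\,e^{y(S\cup\{l\})-y(S)}\Big[\prod_{k\in S}(1-a_{lk})-\prod_{k\in S}(1+a_{lk})\Big].$$

By termwise differentiation, $E_S$ and its first two derivatives in $(y,a)$ are $O(m^2)$ for $n\le4$ and $O(m)$ for $n=5$. By (10), $E_S=0$ whenever $a=0$. In particular, $|E_S|\le Cm^2|a|$ for $n\le4$.

*Large asymmetry is impossible.* Put $\zeta=\xi+m^2|a|$. For $n\le2$, (22) gives $y=O(\zeta)$. For a triple $U=\{i,j,k\}$ we have $F_U=1+Q_U/3$, with

$$Q_U=a_{ij}a_{ik}+a_{ji}a_{jk}+a_{ki}a_{kj}.$$

Hence $Q_U=O(\zeta)$. For $n=4$, conditioning on the last spike gives

$$F_S=\frac14\sum_{k\in S}F_{S\setminus k}\prod_{j\in S\setminus k}(1+a_{kj}).$$

Replace $F_{S\setminus k}$ by $1+O(\zeta)$ and expand. The linear terms cancel, and the quadratic terms are sums of $Q_U$. The cubic terms satisfy

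$$3\sum_{k\in S}\prod_{j\in S\setminus k}a_{kj}=\sum_{l\in S}Q_{S\setminus l}\sum_{i\in S\setminus l}a_{il}.$$

Indeed, on the right each star monomial occurs three times, and each path monomial occurs twice with opposite signs. So $F_S=1+O(\zeta)$. By (22), for every triple $U$ and neuron $l$,

$$Q_U=O(\zeta),\qquad\prod_{k\ne l}(1+a_{lk})-\prod_{k\ne l}(1-a_{lk})=O(\zeta/m).\tag{23}$$

Both error terms are $O(m)$. With zero right sides, the only antisymmetric solution with entries in $[-1,1]$ is $a=0$. To see this, write $Q_{\{i,j,k\}}=0$ as

$$a_{ik}(a_{ij}+a_{jk})=a_{ij}a_{jk}.$$

The relation $a_{ij}>0$ is therefore a strict partial order. If $a\ne0$, choose a maximal $l$ among the indices whose row has a positive entry. Row $l$ is nonnegative and nonzero, which violates the second equation.

By compactness, $|a|$ is as small as we wish once $W$ is large. The second part of (23) now yields

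$$|\rho|\le C\big(\xi/m+m|a|+|a|^3\big).\tag{24}$$

*Small asymmetry increases the error.* In the definition of $F_S$, the signs have mean zero. They have correlation $\frac13$ when written with a common first index, and are independent for disjoint pairs. Hence

$$\ln F_S=\frac13\sum_{U\subseteq S,\,|U|=3}Q_U+O(|a|^3).$$

Summing over all ten triples gives $\sum_UQ_U=\frac12(|\rho|^2-|a|^2)$.

Now average over all $S$ of size $n$. At $y=0$, the average of $mG_S+E_S$ is a permutation-invariant function of the antisymmetric matrix $a$, so it has no linear term. It also vanishes at $a=0$ for every $y$. It is therefore $O(m|a|(|a|+|y|))$.

Taking logarithms in (22), and using (24) and $y=O(\zeta)$, we find that the average of $X_S$ is

$$\bar X_n=P(n)-|a|^2\Big[\frac1{60}\binom n3+O(m+|a|)\Big]+O(\xi^2/m^2),\tag{25}$$

where $P$ is quadratic. The third difference over $n=0,\dots,3$ gives $|a|^2\le C\xi$. In particular, the error inside the bracket is $O(m)$.

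As $\delta\to0$, it follows that $a,y\to0$. Hence (14) applies, and it shows that $\xi=O(\varepsilon)$. Averaging over permutations does not increase $\|\cdot\|$, so (16) and (25) give

$$\big\|\ln(p_{\rm N}/p^W)\big\|\ge\Big(\varepsilon W^2+\frac{|a|^2}{60}\Big)\Big\|\binom{|S|}3\Big\|-|a|^2\|g\|-o(\varepsilon),\tag{26}$$

where $g$ is a function of $|S|$ bounded by $Cm$.

Interpolating $g$ at $0,1,2$ by a quadratic leaves a residual supported on $|S|\ge3$. These states have probability $O(m^{12})$, so $\|g\|\le Cm^7$. On the other hand, $\binom{|S|}3$ minus any polynomial of degree at most two has alternating sum $\pm1$ over the subsets of a triple. One of these eight values has modulus at least $\frac18$, so $\|\binom{|S|}3\|\ge cm^6$.

For large $W$, the coefficient of $|a|^2$ in (26) is therefore positive. By (15), no network improves on the constant in (4).

It remains to prove (6). For one fixed large $W_1$, we have just shown that it holds for all $\delta$ below some $\delta_1>0$. Choose $W_2$ so large that (B), with $M=2$, excludes $\delta\ge\delta_1$. For those $\delta$, every network misses some probability of $p^{W_2}$ by a factor of two, and Pinsker's inequality bounds $D_{\rm KL}$ below by a positive constant. We conclude that (C) holds.

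## Demonstration of accurate sampling in a sparse background

Finally, we keep the neurons and the rectangular PSPs and change the background to

$$\eta_k(t)=\sum_{t_i\le t}\alpha_i\,e^{-(t-t_i)/\delta}.$$

Each neuron has its own Poisson times $t_i$ of rate $\nu$, and the amplitudes $\alpha_i$ are independent exponential variables of mean one. Such input has been studied for single LIF neurons [14]. Its normalized autocorrelation is again $e^{-|t|/\delta}$.

Set $w_{kj}=W_{kj}$ and $\theta_k=\ln\nu-b_k$, with $\nu$ fixed so large that all $h_k(T)\ge1$. Amplitudes above $h_k(T)$ then arrive at rate $\exp(b_k+\sum_{j\in T}W_{kj})$. By (10), the rate network that fires on exactly these pulses samples $p_{\rm B}$.

Put $\Delta=2\delta\ln(1/\delta)$ and $L=C\ln(1/\delta)$. Except with probability $O(L\Delta)$, the following all hold.

1. The interval $[-L,0]$ contains a pulse-free interval of length $2$.
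2. No distance between two pulses in $[-L,0]$ is within $\Delta$ of $0$ or $1$.
3. No amplitude of these pulses is within $\delta$ of any level $h_k(T)$.
4. Throughout $[-L,0]$, pulses older than $\Delta$ contribute at most $\delta$ to each $\eta_k$.

The last property follows from Markov's inequality, since the maximal contribution has mean $O(L\delta^2)$.

On this event, both networks are empty at the end of the pulse-free interval. They then make the same decision at every pulse. A deterministic neuron that does not fire on arrival of a pulse cannot fire during the next $\Delta$, because its noise decreases and the state does not change. After that, its noise stays below every level until its next pulse.

The states at time $0$ therefore agree, and $p_{\rm N}-p_{\rm B}=O(\delta\ln^2(1/\delta))$. Equation (15) gives (D).

## Discussion

For rectangular PSPs, we have found the best accuracy that the sampling scheme of [4] can reach in the fast-noise limit, including the leading constant. This covers every target when weights are symmetric, and an explicit family of targets when they are arbitrary. The Gaussian tail creates interactions of order three or higher, and these vanish only logarithmically as the noise becomes faster. For exponential PSPs with equal time constants and bounded weights, (B) shows that a residual error can survive any training.

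Several restrictions delimit these results. We have assumed an instantaneous membrane, independent noises with a common correlation time, renewing synapses and no transmission delays. The lower bounds do not cover auxiliary neurons, self-connections, other noise spectra or freely designed PSP shapes. The targets in (B) and (C) are sparse and strongly coupled. Their absolute divergence bounds are very small, and we have not computed how large $W$ must be. For moderate couplings like those simulated in [4], our lower bound is (A), which is asymptotic and assumes weights that are symmetric in units of the noise amplitudes.

For neuromorphic systems with rectangular PSPs, the amplitude distribution of the background can matter much more than its speed. With OU noise, a divergence of at most $D$ on all five-neuron targets requires $1/\delta\ge\frac12\exp\sqrt{c/D}$. With sparse pulses of exponentially distributed size, $1/\delta=O(D^{-1/2}\ln^2(1/D))$ suffices for each fixed target.
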